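# Joint null laws of group F statistics

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Group screening computes one F statistic for each group of covariates, with group sizes proportional to the sample size $n$ and no restriction on the dependence between groups. We ask which joint null laws these statistics can have. For fixed designs, normal errors and a fixed number $r$ of groups, the limits of the standardized statistics are normal. Their possible correlation matrices are, after centering and scaling, the synchronous quantum correlations with two outcomes. For groups of a common size $an$, with $a$ rational, we prove a dichotomy. If $a=1/2$, every correlation matrix occurs. For every other $a$, with $r$ part of the input, no algorithm decides whether a given matrix occurs. The distance to the matrices that occur can be computed to an accuracy of order $|1-2a|$ and no better, and the worst-case false positive rate for a given list of pairs of groups is not computable. Finally, for large $n$ and $\log r\ge(\log n)^3$, designs can reproduce all $r\times r$ correlation matrices with an entrywise error of exact order $1/\log(2+n/\log r)$.

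**KEYWORDS** Feature screening; F statistic; Multiple testing; Quantum correlation; Undecidability

## 1. Introduction

Feature screening reduces an ultrahigh dimensional regression to a manageable one by testing its covariates separately (Fan and Lv 2008). For grouped covariates, such as the variants in a gene, Song and Xie (2019) proposed to screen with one F statistic per group. In their setting each group size is proportional to the sample size, the number of groups may be $\exp(n^{1-2\kappa})$, and the groups need not be independent. Their threshold comes from the normal limit of a single standardized statistic. Calhoun (2011), Anatolyev (2012) and Steinberger (2016) also studied a single F statistic with many regressors. Such results determine the expected number of false positives. Most other error rates depend on the joint law of the statistics, which all use the same response.

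We ask which joint laws are possible. The answer determines what can be guaranteed about the procedure from the group sizes alone. It involves the matrices of normalized traces $\operatorname{tr}(P_jP_k)/N$ of projections in dimension $N$. In quantum information these describe the synchronous correlations with two outcomes (Paulsen et al. 2016).

Tsirelson (1987) represented arbitrary unit vectors by anticommuting reflections, which settles the case of projections of rank $N/2$. Dykema, Paulsen, and Prakash (2019) showed that, with unrestricted ranks, the set of trace matrices is not closed. Ji et al. (2020) proved that values of quantum games cannot be approximated by any algorithm, and Fu, Miller, and Slofstra (2021) proved undecidability of membership in certain quantum correlation sets. Culf and Mastel (2025) obtained undecidability with a constant gap for graph coloring. For two outcomes, Russell (2020) related these sets to Connes' embedding problem, Cleve, Culf, and Taller (2026) proved hardness results for binary games, and Chen and Zhao (2026) encoded traces on finitely presented algebras in binary correlations. Screening leads to a more constrained set, because the group sizes prescribe all the ranks. Tsirelson's case shows that prescribing the ranks can remove the difficulty entirely.

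Our main result is that, for a common rational relative size, this happens only at one half. We find the exact order of the accuracy at which computation becomes impossible, and we exhibit a worst-case false positive rate that is not computable. We also determine how well all correlation matrices can be reproduced when the number of groups is exponential. To our knowledge these results, and the connection with F statistics, are new.

Section 2 defines the scores and their correlations. Section 3 states the results, Sec. 4 gives examples, and Sec. 5 discusses limitations. All proofs are in the Supplementary material, which follows the references.

## 2. Group screening scores

Let $\mathbf Y\in\mathbb R^n$ be the response, let $\mathbf X_j$ be the $n\times q_j$ matrix of the $j$th group, $j=1,\dots,r$, and put $N=n-1$. Two conditions are assumed throughout.

(C1) Each $\mathbf X_j$ is nonrandom, $1\le q_j\le N-1$, and $(\mathbf 1,\mathbf X_j)$ has full column rank.

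(C2) $\mathbf Y=\beta_0\mathbf 1+\boldsymbol\epsilon$, where the errors are independent $N(0,\sigma^2)$ with $\sigma>0$.

For a nominal false positive rate $\alpha$, the procedure of Song and Xie (2019) has three steps.

1. Compute the F statistic $F_j$ of the regression of $\mathbf Y$ on $(\mathbf 1,\mathbf X_j)$.
2. Form the score $\nu_j=\sqrt{q_j}\,(F_j-1)/\tau_j$, where $\tau_j^2=2N/(N-q_j)$.
3. Select the groups with $\nu_j\ge\delta=\Phi^{-1}(1-\alpha)$.

Identify the orthogonal complement of $\mathbf 1$ with $\mathbb R^N$, and let $P_j$ be the orthogonal projection onto the centered columns of $\mathbf X_j$. Every tuple of projections of ranks $q_j$ arises in this way, even with $\mathbf X_j^T\mathbf X_j/n=I$. We therefore call $(P_1,\dots,P_r)$ a *design*.

For real $N\times N$ matrices write $\langle A,B\rangle=\operatorname{tr}(A^TB)/N$ and $\|A\|^2=\langle A,A\rangle$. With $\pi_j=q_j/N$, define

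$$T_j=\frac{P_j-\pi_jI}{\sqrt{\pi_j(1-\pi_j)}},\qquad \rho_{jk}=\langle T_j,T_k\rangle .$$

We call $\rho=(\rho_{jk})$ the correlation matrix of the design. It depends only on the group sizes and on the numbers $\operatorname{tr}(P_jP_k)$, which are the sums of squared canonical correlations between groups. Let $\mathcal E_r$ denote the set of all $r\times r$ correlation matrices. The distance between two $r\times r$ matrices is their largest entrywise difference.

One of the simplest error rates that depends on the joint law is the following. Let $\mathcal H$ be a nonempty list of pairs of groups, for example pairs of interacting genes. Flag a pair when either of its groups is selected. The expected proportion of flagged pairs is

$$\mathrm{FPR}(\mathcal H)=\frac1{|\mathcal H|}\sum_{\{j,k\}\in\mathcal H}\mathbb P\{\max(\nu_j,\nu_k)\ge\delta\}.$$

## 3. Properties of the joint null law

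We start with a normal approximation.

**Lemma 1.** *Fix $r$. Along any sequence of designs with $\min_j\min(q_j,N-q_j)\to\infty$ and $\rho\to R$, the vector $(\nu_1,\dots,\nu_r)$ converges in law to $N(0,R)$.*

Let $\mathcal M_r$ be the closure of the set of matrices $(\langle P_j,P_k\rangle)_{j,k\le r}$, over all dimensions and all tuples of projections. Complex projections give the same set, as is seen by identifying $\mathbb C^N$ with $\mathbb R^{2N}$. Thus $\mathcal M_r$ is the closed set of synchronous quantum correlations with $r$ inputs and two outcomes. For $\mathbf a\in(0,1)^r$, define

$$\mathcal Q(\mathbf a)=\left\{\left(\frac{m_{jk}-a_ja_k}{\sqrt{a_j(1-a_j)a_k(1-a_k)}}\right)_{j,k}: m\in\mathcal M_r,\ m_{jj}=a_j\text{ for all }j\right\}.$$

We write $\mathcal Q_r(a)$ when all $a_j$ equal $a$.

**Theorem 1.** *Fix $r$ and $\mathbf a\in(0,1)^r$. The limit laws of $(\nu_1,\dots,\nu_r)$ along designs with $n\to\infty$ and $q_j/n\to a_j$ are exactly the laws $N(0,R)$ with $R\in\mathcal Q(\mathbf a)$. The set $\mathcal Q(\mathbf a)$ is compact and convex, and $\mathcal Q_r(1/2)=\mathcal E_r$.*

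Theorem 1 is an elementary translation, and its last assertion is Tsirelson's construction. The next two theorems show that no effective description exists at any other rational size. An algorithm here means a Turing machine with no limit on its running time. The number $a$ is fixed and $r$ is part of the input.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that the following holds for every rational $a\in(0,1)$ with $b=|1-2a|>0$.*

*(i) Given a rational symmetric $r\times r$ matrix with unit diagonal, its distance to $\mathcal Q_r(a)$ can be computed with error at most $2b$. No algorithm computes it with error at most $c_0b$.*

*(ii) No algorithm decides whether such a matrix belongs to $\mathcal Q_r(a)$.*

*(iii) Let $n_a(r)$ be the least integer such that every member of $\mathcal Q_r(a)$ is within $c_0b/2$ of the correlation matrix of a design with at most $n_a(r)$ observations and all $q_j=aN$. Then $n_a(r)$ is finite, but is not bounded by any computable function of $r$.*

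Let $\psi(t)=\mathbb P\{\max(Z_1,Z_2)\ge\delta\}$ for a standard bivariate normal pair with correlation $t$. By Theorem 1, the largest limit of $\mathrm{FPR}(\mathcal H)$ over designs with $q_j/n\to a$ is

$$\mathrm{FPR}^*_a(\mathcal H)=\max_{R\in\mathcal Q_r(a)}\frac1{|\mathcal H|}\sum_{\{j,k\}\in\mathcal H}\psi(R_{jk}).$$

**Theorem 3.** *Fix rational $a,\alpha\in(0,1)$. There is an algorithm that computes $\mathrm{FPR}^*_a(\mathcal H)$ from $(r,\mathcal H)$ to any requested accuracy if and only if $a=1/2$.*

Both theorems rest on the coloring theorem of Culf and Mastel (2025), from which the case $a=1/3$ follows quickly. Theorem 2 needs an encoding that works at every size and loses only a factor of order $|1-2a|$. Theorem 3 needs one that imposes nothing but orthogonality of groups. Constraints of that kind also define the projective rank of Mančinska and Roberson (2016).

We now let the number of groups grow. Tsirelson's construction uses a dimension exponential in $r$, whereas screening has $r$ exponential in a power of $n$. Define

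$$\Delta(n,r)=\max_{R\in\mathcal E_r}\ \min_{\text{designs}}\ \max_{j,k}|\rho_{jk}-R_{jk}|,$$

where the designs have $n$ observations and $r$ groups of arbitrary sizes.

**Theorem 4.** *There are absolute constants $c,C,n_0>0$ such that, for $n\ge n_0$ and $\log r\ge(\log n)^3$,*

$$\frac{c}{\log(2+n/\log r)}\le\Delta(n,r)\le\frac{C}{\log(2+n/\log r)}.$$

*The upper bound is achieved with all $q_j=\lfloor N/2\rfloor$.*

In this range $\Delta(n,r)\to0$ exactly when $\log r=o(n)$. For $\log r\asymp n^{1-2\kappa}$ with $0<\kappa<1/2$, the order is $1/\log n$, and unequal group sizes do not improve it.

The closest earlier result is due to Ostrev and Vidick (2018). They showed that XOR games can be played within $\varepsilon$ of optimally in dimension $2^{\lceil1/\varepsilon\rceil}$, and that dimension $\exp(c\varepsilon^{-1/5})$ can be necessary. They allow general entangled states and measure an averaged error. Theorem 4 concerns normalized traces and the entrywise error, for which it gives the dimension $e^{\Theta(1/\varepsilon)}\log r$ from both sides.

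## 4. Application examples

### 4.1. Orthogonal groups

Two orthogonal groups of size $aN$, with $a\le1/2$, have $\rho_{12}=-a/(1-a)$. Since $\langle P_1,P_2\rangle\ge0$ in every design, this is the least possible correlation. The function $\psi$ is strictly decreasing, so the limiting chance of selecting at least one of the two groups exceeds $\psi(0)=1-(1-\alpha)^2$. Treating the two tests as independent is therefore anticonservative, and orthogonality is the worst case.

### 4.2. Three groups of half size

Let $N=2q$, and let $A$ and $B$ be $n\times q$ matrices whose $2q$ columns are centered and orthonormal. For $\mathbf X_j=\sqrt n\,(A\cos\omega_j+B\sin\omega_j)$ we have $\rho_{jk}=\cos2(\omega_j-\omega_k)$. The angles $0,\pi/3,2\pi/3$ give $\rho_{12}+\rho_{13}+\rho_{23}=-3/2$, so $\nu_1+\nu_2+\nu_3\to0$ in probability.

Suppose instead that three groups of size $N/2$ are taken from one orthogonal set of columns, as in a factorial experiment. The $T_j$ are then diagonal sign matrices in a common basis. Hence $(T_1+T_2+T_3)^2\succeq I$, and $\rho_{12}+\rho_{13}+\rho_{23}\ge-1$. This is a Bell inequality, and the first design violates it.

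## 5. Discussion

The null distribution of one score is determined by the group size and the sample size. The set of joint limits, for a common rational relative size, is computable only at one half. This does not obstruct the analysis of a given data set, since under (C2) the joint law for an observed design can be simulated. It does rule out a general method for finding sharp guarantees that hold over all designs of given sizes.

The undecidable instances are specially constructed, and we make no such claim for a fixed small number of groups. Theorem 4 concerns correlations and does not approximate the maximum of exponentially many scores. Its constants are not intended for numerical use. Finally, we have used normal errors throughout. For other errors the covariances also involve the leverages, and we leave that case open.

## Supplementary material

The letters $c,C$ denote positive absolute constants that may change from line to line. We use $\|AB\|\le\|A\|_{\rm op}\|B\|$, its transposed form, and the identity $\|PP'\|^2=\langle P,P'\rangle$ for projections. A *reflection* is a symmetric matrix $U$ with $U^2=I$.

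### S1. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Let $y\sim N(0,I_N)$ be the centered response divided by $\sigma$. Substitution gives

$$\nu_j=\frac{y^TT_jy/\sqrt{2N}}{y^T(I-P_j)y/(N-q_j)}.$$

The denominator tends to one in probability. Fix $t\in\mathbb R^r$ and put $A=\sum_jt_jT_j/\sqrt{2N}$. Then $\operatorname{tr}A=0$ and $2\operatorname{tr}A^2=t^T\rho t$. Also $\|A\|_{\rm op}\to0$, because $\|T_j\|_{\rm op}^2/N\le1/\min(q_j,N-q_j)$. If $\lambda_l$ are the eigenvalues of $A$, then

$$\mathbb Ee^{iy^TAy}=\prod_l(1-2i\lambda_l)^{-1/2}=\exp\{-\operatorname{tr}A^2+O(\|A\|_{\rm op}\operatorname{tr}A^2)\}\to e^{-t^TRt/2}.\qquad\square$$

**Proof of Theorem 1.** Any sequence of designs has a subsequence along which $(\langle P_j,P_k\rangle)$ converges. By Lemma 1, every limit law has the stated form.

Conversely, let $m\in\mathcal M_r$ have diagonal $\mathbf a$, and take tuples of projections in dimensions $d_l$ whose trace matrices tend to $m$. Let $l=l(N)\to\infty$ so slowly that $d_l/N\to0$. Take the direct sum of $\lfloor N/d_l\rfloor$ copies of the $l$th tuple and pad it with zeros. The resulting trace matrices tend to $m$, and Lemma 1 applies.

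Direct sums with multiplicities give all rational convex combinations. So $\mathcal M_r$, and hence $\mathcal Q(\mathbf a)$, is compact and convex.

For the last assertion let $\sigma_x=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $\sigma_z=\operatorname{diag}(1,-1)$. For $w\in\mathbb R^h$, put

$$\gamma(w)=\sum_{i=1}^hw_i\,\sigma_z^{\otimes(i-1)}\otimes\sigma_x\otimes I_2^{\otimes(h-i)}.\tag{1}$$

The $h$ tensor products are anticommuting reflections with trace zero. Hence $\gamma(w)$ is a reflection with trace zero when $|w|=1$, and $\langle\gamma(w),\gamma(w')\rangle=w^Tw'$. If $R$ is the Gram matrix of unit vectors $w_j$, the projections $P_j=(I+\gamma(w_j))/2$ have half rank and $\rho=R$. $\square$

For rational $a$, call a design *exact* if all $q_j=aN$. The correlation matrices of exact designs form a dense subset of $\mathcal Q_r(a)$. Indeed, in the construction above we may take $aN$ to be an integer and add or remove $o(N)$ dimensions in each group. Replacing each $P_j$ by $I-P_j$ shows that $\mathcal Q_r(a)=\mathcal Q_r(1-a)$.

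### S2. Colorings by projections

A *coloring* of a finite graph $\Gamma$ assigns to each vertex $x$ three mutually orthogonal projections $K_{x1},K_{x2},K_{x3}$ with sum $I$, all in one finite dimension. Define

$$\operatorname{err}(\Gamma)=\inf\ \max_{x\sim y,\ i\le3}\langle K_{xi},K_{yi}\rangle,$$

where the infimum is over all colorings in all dimensions. Real and complex projections give the same value. Taking the direct sum over the three cyclic shifts of the colors does not increase the maximum. We may therefore restrict to *balanced* colorings, in which each $K_{xi}$ has normalized trace $1/3$.

**Theorem A** (Culf and Mastel 2025). *There are a constant $\eta_0>0$ and an algorithm that assigns a finite graph $\Gamma$ to each Turing machine, such that $\operatorname{err}(\Gamma)=0$ if the machine halts and $\operatorname{err}(\Gamma)\ge\eta_0$ otherwise.*

This is their RE-completeness theorem for entangled 3-coloring games, with perfect completeness and constant soundness. To obtain the form above, keep the edges of positive weight and bound the weighted average over edges by the maximum.

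For a symmetric matrix $A$, let $[A]$ be its spectral projection for $[1/2,\infty)$. Comparing eigenvalues gives

$$\|A-[A]\|\le2\|A^2-A\|.\tag{2}$$

The next lemma is a standard rounding argument, with errors measured relative to the size of the projections.

**Lemma 2.** *Let $D_{xi}$, for vertices $x$ of $\Gamma$ and $i\le3$, be projections with $\|D_{xi}\|\ge w>0$, and put $S_x=\sum_{i\le3}D_{xi}$. Suppose that*

$$\|D_{xi}D_{xj}\|\ \ (i\ne j),\qquad\|D_{xi}D_{yi}\|\ \ (x\sim y),\qquad\|S_x-S_y\|\ \ (\text{all }x,y)$$

*are all at most $\xi w$. Then $\operatorname{err}(\Gamma)\le C\xi^2$.*

**Proof.** We may assume that $\xi$ is small, since $\operatorname{err}(\Gamma)\le1$. Write $A\approx B$ for $\|A-B\|\le C\xi w$. The matrices below have operator norm at most 3, so these relations can be added and multiplied.

We have $S_x^2\approx S_x$. Fix a vertex $x_0$ and let $Z=[S_{x_0}]$. By (2), $Z\approx S_x$ for every $x$, and so $ZD_{x1}Z\approx D_{x1}$. Put $K_{x1}=[ZD_{x1}Z]$. It is a subprojection of $Z$, and $K_{x1}\approx D_{x1}$ by (2).

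The projection $Z_x=Z-K_{x1}$ satisfies $Z_x\approx D_{x2}+D_{x3}$. In the same way, $K_{x2}=[Z_xD_{x2}Z_x]\approx D_{x2}$ and $K_{x3}=Z_x-K_{x2}\approx D_{x3}$.

The $K_{xi}$ form a coloring on the range of $Z$, and $\|Z\|\ge\|K_{x1}\|\ge w/2$. For $x\sim y$,

$$\frac{\operatorname{tr}(K_{xi}K_{yi})}{\operatorname{tr}Z}=\frac{\|K_{xi}K_{yi}\|^2}{\|Z\|^2}\le C\xi^2.\qquad\square$$

### S3. Proof of Theorem 2

Assume $a<1/2$, so that $b=1-2a$.

**The algorithm in (i).** Given $R\in\mathcal E_r$, place copies of the half-rank projections from (1) on a fraction $2a$ of the space, and put zero on the rest. Then $\langle P_j,P_k\rangle=a(1+R_{jk})/2$, so $\rho_{jk}=(R_{jk}+b)/(1+b)$. Thus every member of $\mathcal E_r$ is within $2b/(1+b)<2b$ of the subset $\mathcal Q_r(a)$. It suffices to compute the distance to $\mathcal E_r$ accurately enough. This is a finite search over a net of $r$-tuples of unit vectors in $\mathbb R^r$.

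**The lower bound in (i).** Given a graph $\Gamma$, introduce groups for each vertex $x$ and each $i\le3$ as follows.

- If $a\le1/3$, use one group $P_{xi}$. Put $D_{xi}=P_{xi}$ and $t=a$.
- If $a>1/3$, use two groups $P_{xi},P'_{xi}$. Put $D_{xi}=I-P_{xi}-P'_{xi}$ and $t=b$.

In an exact design, $D_{xi}$ has normalized trace $t\le1/3$. Put $S_x=\sum_iD_{xi}$, and let $f$ be $t^{-1}$ times the largest of

$$|\langle P_{xi},P'_{xi}\rangle|,\quad|\langle D_{xi},D_{xj}\rangle|\ (i\ne j),\quad|\langle D_{xi},D_{yi}\rangle|\ (x\sim y),\quad|\langle S_x-S_y,S_x-S_y\rangle|\ (\text{all }x,y).$$

The first family is omitted when $a\le1/3$.

Substituting $\langle P_j,I\rangle=a$ and $\langle P_j,P_k\rangle=a^2+a(1-a)\rho_{jk}$ expresses $f$ as a maximum of absolute values of rational affine functions of $\rho$. This defines $f$ on all symmetric matrices with unit diagonal. Each side of each inner product involves at most 12 groups. Hence $f$ is Lipschitz with constant $144a/t\le144/b$.

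Suppose that $\operatorname{err}(\Gamma)=0$, and take a balanced coloring with error at most $\xi$. Place copies of it on a fraction $3t$ of the space, with $aN$ an integer, and call the resulting projections $D_{xi}$. If $a>1/3$, split $I-D_{xi}$, which has rank $2aN$, into orthogonal projections $P_{xi},P'_{xi}$ of rank $aN$. This exact design has $f\le3\xi$. By compactness, $f$ vanishes somewhere on $\mathcal Q_r(a)$.

Conversely, suppose that an exact design has $f\le\xi\le1/64$. When $a>1/3$,

$$D_{xi}^2-D_{xi}=P_{xi}P'_{xi}+P'_{xi}P_{xi}.$$

So in both cases $t\le\|D_{xi}\|^2\le3t$, and (2) gives $\|D_{xi}-[D_{xi}]\|\le4\sqrt{\xi t}$. For the pairs $D,D'$ in the second and third families, it follows that

$$\|[D][D']\|^2=\langle[D],[D']\rangle\le C\sqrt\xi\,t.$$

The sums $\sum_i[D_{xi}]$ at any two vertices differ by at most $C\sqrt{\xi t}$. Lemma 2, with $w=\sqrt t/2$, gives $\operatorname{err}(\Gamma)\le C\sqrt\xi$. By density, there is an absolute $\xi_0>0$ such that $f\ge\xi_0$ on $\mathcal Q_r(a)$ whenever $\operatorname{err}(\Gamma)\ge\eta_0$.

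Choose a rational $0<c_0<\xi_0/576$, and suppose that the distance can be computed with error $\eta=c_0b$. Given a Turing machine, form $\Gamma$ by Theorem A. List the symmetric matrices with unit diagonal and other entries in $\eta\mathbb Z\cap[-1,1]$. Accept if one of them has computed distance at most $2\eta$ and $f\le144c_0$.

If the machine halts, a listed matrix within $\eta$ of a zero of $f$ in $\mathcal Q_r(a)$ passes this test. If some matrix passes, a member of $\mathcal Q_r(a)$ lies within $3\eta$ of it. That member has $f\le576c_0<\xi_0$, so the machine halts. We have decided the halting problem, a contradiction.

**Part (ii).** Consider a symmetric matrix that differs from $I$ in one pair of off-diagonal entries, with value in $[-a,a]$. It is the correlation matrix of Bernoulli$(a)$ variables. Diagonal projections show that it lies in $\mathcal Q_r(a)$.

By convexity, $\mathcal Q_r(a)$ contains the ball of radius $a/r^2$ about $I$ among symmetric matrices with unit diagonal. For $R\in\mathcal Q_r(a)$ and rational $\eta\in(0,1)$, it therefore contains the ball of radius $\eta a/r^2$ about $(1-\eta)R+\eta I$. So its members on the grid of mesh $\eta a/r^2$ form a $2\eta$-net. A membership algorithm would list this net and compute the distance to any accuracy, contrary to (i).

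**Part (iii).** Density and compactness show that $n_a(r)$ is finite. Suppose that $n_a(r)\le h(r)$ with $h$ computable. A search over nets of projections computes, with error $c_0b/2$, the distance to the correlation matrices of exact designs with $n\le h(r)$. That distance is within $c_0b/2$ of the distance to $\mathcal Q_r(a)$, contrary to (i). $\square$

### S4. Proof of Theorem 3

The derivative $\psi'(t)$ is minus the bivariate normal density at $(\delta,\delta)$. Thus $\psi$ is computable and strictly decreasing, and $|\psi'(t)|\le(2\pi\sqrt{1-t^2})^{-1}$. For $a=1/2$, a search over a net of $\mathcal E_r$ computes the maximum.

Now let $a=u/v<1/2$ with integers $u\ge3$ and $v$, not necessarily coprime. Put $J=\{4,\dots,v\}$, so that $|J|\ge2u-2\ge u+1$. Fix disjoint sets $A,B\subset J$ of size $u-1$.

Given a graph $\Gamma$, introduce a group $(x,S)$ for each vertex $x$ and each $u$-subset $S$ of $\{1,\dots,v\}$. For $S\subset J$, identify the groups $(x,S)$ over all $x$. Let $\mathcal H$ consist of

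- the pairs $(x,S),(x,S')$ with $S\cap S'=\emptyset$;
- the pairs $(x,\{i\}\cup A),(y,\{i\}\cup B)$ with $x\sim y$ and $i\le3$.

Every entry of a member of $\mathcal Q_r(a)$ is at least $t_*=-a/(1-a)$. Hence $\mathrm{FPR}^*_a(\mathcal H)\le\psi(t_*)$. Equality holds exactly when some sequence of exact designs has $\langle P_j,P_k\rangle\to0$ for all pairs in $\mathcal H$. We show that this happens if and only if $\operatorname{err}(\Gamma)=0$.

Suppose that $\operatorname{err}(\Gamma)=0$. Place copies of a balanced coloring with error at most $\xi$ on a fraction $3/v$ of the space, and call its projections $D_{x1},D_{x2},D_{x3}$. Divide the remaining space into $v-3$ equal orthogonal parts. Call their projections $D_{xi}$, $i\in J$, the same for all $x$. Then $P_{xS}=\sum_{i\in S}D_{xi}$ is an exact design with $\langle P_j,P_k\rangle\le\xi$ on $\mathcal H$.

Conversely, take such a sequence of designs, and write $\approx$ when a difference tends to zero in $\|\cdot\|$. The Kneser graph joins disjoint $u$-subsets. For $v>2u$, its adjacency matrix divided by its degree has least eigenvalue $-u/(v-u)=t_*$. The eigenspace consists of the functions $S\mapsto\sum_{i\in S}z_i$ with $\sum_iz_i=0$ (Lovász 1979).

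For each $x$, the Rayleigh quotient of the matrix-valued function $S\mapsto T_{xS}$ tends to $t_*$. Its component orthogonal to this eigenspace therefore tends to zero. Consequently

$$P_{xS}\approx\sum_{i\in S}D_{xi},\qquad\sum_{i=1}^vD_{xi}=I,$$

where $D_{xi}$ is $I/v$ plus a fixed linear combination of the $T_{xS}$. In particular, $D_{xi}$ is symmetric, has bounded operator norm, and has normalized trace $1/v$.

If $|L|\ge u+1$, the indicators of the $u$-subsets of $L$ span $\mathbb R^L$. So for $i\in L$, the matrix $D_{xi}$ is asymptotically a fixed linear combination of the $P_{xS}$ with $S\subset L$. We use this three times.

1. Taking $L$ to be the complement of $S$ gives $P_{xS}D_{xi}\approx0$ for $i\notin S$.
2. Taking $L$ to be the complement of $\{i\}$ then gives $D_{xj}D_{xi}\approx0$ for $j\ne i$. Hence $D_{xi}^2\approx D_{xi}$ and $\|D_{xi}\|^2\to1/v$.
3. Taking $L=J$ gives $D_{xi}\approx D_{yi}$ for $i\in J$ and all $x,y$. Hence $\sum_{i\le3}D_{xi}\approx\sum_{i\le3}D_{yi}$.

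For $x\sim y$ and $i\le3$, the last two facts give

$$D_{xi}D_{yi}\approx P_{x,\{i\}\cup A}\,P_{y,\{i\}\cup B}\approx0.$$

By (2), $[D_{xi}]\approx D_{xi}$. Lemma 2, applied to the $[D_{xi}]$ with $i\le3$, yields $\operatorname{err}(\Gamma)=0$.

For the graphs of Theorem A, we thus have $\mathrm{FPR}^*_a(\mathcal H)<\psi(t_*)$ exactly when the machine does not halt. An algorithm of arbitrary accuracy would confirm this strict inequality in finite time whenever it holds. Running it alongside the machine would decide the halting problem. The case $a>1/2$ follows from $\mathcal Q_r(a)=\mathcal Q_r(1-a)$. $\square$

### S5. The upper bound in Theorem 4

We combine (1) with random projection, as in the upper bound of Ostrev and Vidick (2018), who credit an earlier version to Regev. Put $M=N/\log r$. We may assume $M\ge16$, since the error never exceeds 2. Let $h=\lfloor\frac12\log_2M\rfloor$ and $L=\lfloor N/2^h\rfloor$, so that $L\ge\frac12\sqrt M\log r$.

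Write $R_{jk}=w_j^Tw_k$ with unit vectors $w_j\in\mathbb R^r$. Let $S_1,\dots,S_L$ be independent $h\times r$ standard normal matrices, and put $w_{jl}=S_lw_j/|S_lw_j|$.

For $g\sim N(0,I_h)$, write $g/|g|=\mu g/\sqrt h+e(g)$, where $\mu=\mathbb E|g|/\sqrt h$. Then $\mathbb E\,e(g)^Tg=0$ and

$$\mathbb E|e(g)|^2=1-\mu^2=\operatorname{Var}(|g|)/h\le1/h.$$

Since $\mathbb E(S_lw_k\mid S_lw_j)=R_{jk}S_lw_j$, the cross terms vanish and $|\mathbb E\,w_{jl}^Tw_{kl}-R_{jk}|\le2/h$. By Hoeffding's inequality and a union bound, some realization satisfies

$$\Big|\frac1L\sum_lw_{jl}^Tw_{kl}-R_{jk}\Big|\le\frac2h+2\sqrt{\frac{\log r}L}\qquad\text{for all }j,k.$$

Let $U_j=\gamma(w_{j1})\oplus\dots\oplus\gamma(w_{jL})\oplus D$. Here $D$ is a fixed diagonal sign matrix of size $N-2^hL$, chosen so that $P_j=(I+U_j)/2$ has rank $\lfloor N/2\rfloor$. The inner product $\langle U_j,U_k\rangle$ differs from the displayed average by at most $2/L$, and from $\rho_{jk}$ by $O(N^{-2})$. The total error is at most $2/h+CM^{-1/4}\le C/\log M$. $\square$

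### S6. The lower bound in Theorem 4

The main step is a dimension bound for reflections that nearly anticommute. Its counting argument is in the spirit of Nayak's (1999) bound for random access codes, and it uses the trace exponential method of Ahlswede and Winter (2002).

**Lemma 3.** *Let $\theta=1/100$ and $0<\xi\le\theta^2/3$. Let $U$ be a random $N\times N$ reflection, $U'$ an independent copy, and $G$ a random symmetric matrix defined jointly with $U$. Suppose that*

$$\mathbb E\|UU'+U'U\|^2\le\xi,\qquad\mathbb E\|U-G\|^2\le\xi,\qquad\mathbb E\langle G,A\rangle^2\le\lambda\|A\|^2\ \text{ for all }A.$$

*Then $N\lambda\ge c\,e^{c/\xi}$.*

**Proof.** *Step 1: products nearly commute with $U$ up to sign.* The map $\Psi(A)=\mathbb E(UAU)$ is a self-adjoint contraction on the space of $N\times N$ matrices. Let $L$ be a product of $l$ independent copies of $U$, independent of $U$. Then $\langle L,ULU\rangle=\langle U,L^TUL\rangle$ and $\mathbb E(L^TUL\mid U)=\Psi^l(U)$. Since $1-z^l\le l(1-z)$ on $[-1,1]$,

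$$\mathbb E\|ULU-(-1)^lL\|^2=2\,\mathbb E\langle U,(\mathrm{Id}-(-\Psi)^l)U\rangle\le2l\,\mathbb E\langle U,(\mathrm{Id}+\Psi)U\rangle\le l\xi.\tag{3}$$

Let $k\ge2$ be the largest even integer with $(k+1)\xi\le\theta^2$. Take independent copies $(U_0,G_0),U_1,\dots,U_k$ and an independent uniform $x\in\{0,1\}^k$. Define

$$V=U_1^{x_1}\cdots U_k^{x_k},\qquad W=U_0V,\qquad s_i=(-1)^{1+\sum_{j\ne i}x_j}.$$

As $k$ is even, the map $x\mapsto(\sum_{j\ne i}x_j)_i$ is its own inverse modulo 2. So $s_1,\dots,s_k$ are independent uniform signs. Applying (3) to the factors of $W$ on each side of $U_i^{x_i}$ gives

$$\mathbb E\|s_iU_iWU_i-W\|\le2\theta.\tag{4}$$

*Step 2: $W$ lies near a small subspace.* Put $\Psi_1(A)=\mathbb E(GAU)$. By the third hypothesis and the Cauchy–Schwarz inequality, $\|\mathbb E(\zeta G)\|^2\le\lambda\mathbb E\zeta^2$ for every real random variable $\zeta$. Take $\zeta$ to be each entry of $U$ in turn. The squared Hilbert–Schmidt norm of $\Psi_1$ is then

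$$\sum_{i,j}N\,\|\mathbb E(U_{ij}G)\|^2\le N^2\lambda.$$

Let $\Pi$ project onto the left singular vectors of $\Psi_1$ with singular value above $\theta$. Then $\operatorname{rank}\Pi\le N^2\lambda/\theta^2$.

With $s=(-1)^{1+\sum_jx_j}$, inequality (3) gives $\mathbb E\|W-s\Psi(W)\|\le\theta$. As $W$ is orthogonal, $\|\Psi(W)-\Psi_1(W)\|\le\mathbb E\|U-G\|\le\theta$. Also $\|(\mathrm{Id}-\Pi)\Psi_1(W)\|\le\theta$. Therefore

$$\mathbb E\|W-\Pi W\|\le3\theta.\tag{5}$$

*Step 3: a random operator has many large eigenvalues.* Let $\mathcal U_i(A)=U_iAU_i$ and $\mathcal S=k^{-1}\sum_is_i\Pi\,\mathcal U_i\Pi$. This is a self-adjoint contraction, and (4) and (5) give $\mathbb E\|\mathcal SW-W\|\le8\theta$. Let $\Omega$ be its spectral projection for $(1/2,1]$. Then $\mathbb E\|W-\Omega W\|\le16\theta$, and hence

$$\mathbb E\|\Omega(G_0V)\|\ge1-17\theta\ge1/2.$$

The pair $(\Omega,V)$ is independent of $G_0$. For an orthonormal basis $B_l$ of the range of $\Omega$, we have $\|\Omega(G_0V)\|^2=\sum_l\langle G_0,B_lV^T\rangle^2$. The third hypothesis now gives

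$$1/4\le\lambda\,\mathbb E\operatorname{rank}\Omega.\tag{6}$$

*Step 4: an upper bound for their number.* Condition on $U_1,\dots,U_k$ and take traces over the range of $\Pi$. The Golden–Thompson inequality, applied to one sign at a time, gives

$$\mathbb E\operatorname{tr}e^{k\mathcal S/2}\le\cosh(1/2)^k\operatorname{rank}\Pi\le e^{k/8}\operatorname{rank}\Pi.$$

Each eigenvalue above $1/2$ contributes at least $e^{k/4}$ to the trace. Thus $\mathbb E\operatorname{rank}\Omega\le e^{-k/8}N^2\lambda/\theta^2$. With (6), this gives $N\lambda\ge(\theta/2)e^{k/16}$. Finally, $k\ge\theta^2/\xi-3$. $\square$

**Proof of the lower bound.** Let $\varepsilon$ be smaller than a suitable absolute constant. Put $d=\lfloor\log r/\log(3/\varepsilon)\rfloor$, and suppose that $d\ge\varepsilon^{-2}$ and $\Delta(n,r)\le\varepsilon$. We prove that

$$n/\log r\ge e^{c_1/\varepsilon}\tag{7}$$

for an absolute $c_1>0$.

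Since $(3/\varepsilon)^d\le r$, the unit sphere of $\mathbb R^d$ has an $\varepsilon$-net $w_1,\dots,w_r$. Take a design with $|\rho_{jk}-w_j^Tw_k|\le\varepsilon$ for all $j,k$. For $g\ne0$, let $j$ be the first index of a net point nearest to $g/|g|$. Put $T(g)=T_j$ and $U(g)=2P_j-I$.

A standard normal $g$ satisfies $\mathbb E\big|g/|g|-g/\sqrt d\big|^2\le2/d$. So for any coupling of two standard normal vectors $g,g'$,

$$\big|\mathbb E\langle T(g),T(g')\rangle-\mathbb E\,g^Tg'/d\big|\le3\varepsilon+2\sqrt{2/d}\le6\varepsilon.\tag{8}$$

*The map $T$ is nearly linear.* Let $p_l$ be the squared norm of the degree $l$ part of its Hermite expansion, so that $\sum_lp_l=1$. For a jointly normal pair with coordinatewise correlation $z$, we have $\mathbb E\langle T(g),T(g')\rangle=\sum_lp_lz^l$. Taking $z=0$ and $z=1/2$ in (8) gives

$$p_0\le6\varepsilon,\qquad\tfrac12-6\varepsilon\le p_0+\tfrac12p_1+\tfrac14(1-p_1).$$

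Hence the linear part $\Lambda(g)=\sum_ig_iB_i$ satisfies $\mathbb E\|T-\Lambda\|^2=1-p_1\le48\varepsilon$.

*The linear part is spread out.* Let $\Sigma=(\langle B_i,B_l\rangle)_{i,l}$, so that $\operatorname{tr}\Sigma\le1$. For a projection $K$ on $\mathbb R^d$, take $g'=Kg+(I-K)g''$ with $g''$ an independent copy of $g$. Then

$$\mathbb E\langle T(g),T(g')\rangle=\mathbb E\|\mathbb E(T\mid Kg)\|^2\ge\operatorname{tr}(K\Sigma).$$

By (8), $\operatorname{tr}(K\Sigma)\le\operatorname{rank}(K)/d+6\varepsilon$. Rank one gives $\|\Sigma\|_{\rm op}\le7\varepsilon$.

Now let $K$ be the spectral projection of $\Sigma$ for the eigenvalues above $\lambda=1/(\varepsilon d)$. Its rank is at most $\varepsilon d$, so $\operatorname{tr}(K\Sigma)\le7\varepsilon$. The matrix $G=\Lambda((I-K)g)$ therefore satisfies

$$\mathbb E\|T-G\|^2\le55\varepsilon,\qquad\mathbb E\langle G,A\rangle^2\le\lambda\|A\|^2\ \text{ for all }A.$$

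*Typical groups have nearly half size.* For symmetric $A$ with positive and negative parts $A_\pm$, put $\varphi(A)=\|A_+\|-\|A_-\|$. This function is odd. It is 2-Lipschitz, because each term is a distance to a cone. The Gaussian Poincaré inequality gives $\mathbb E\varphi(\Lambda)^2\le4\|\Sigma\|_{\rm op}$, and so $\mathbb E\varphi(T)^2\le C\varepsilon$.

From the two eigenvalues of $T_j$,

$$\varphi(T_j)=\sqrt{1-\pi_j}-\sqrt{\pi_j},\qquad\|2P_j-I-T_j\|^2=2\varphi(T_j)^2.$$

Thus $\mathbb E\|U-T\|^2\le C\varepsilon$. It follows that $\mathbb E\|U-\Lambda\|^2\le C\varepsilon$ and $\mathbb E\|U-G\|^2\le C\varepsilon$.

*The reflections nearly anticommute.* For independent $g,g'$, write $U=U(g)$, $U'=U(g')$, $U''=U((g+g')/\sqrt2)$ and $S=(U+U')/\sqrt2$. Linearity of $\Lambda$ gives $\mathbb E\|S-U''\|^2\le C\varepsilon$. Since

$$UU'+U'U=2(S^2-I)=2S(S-U'')+2(S-U'')U''$$

and $\|S\|_{\rm op}\le\sqrt2$, we obtain $\mathbb E\|UU'+U'U\|^2\le C\varepsilon$.

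Lemma 3, with $\xi=C\varepsilon$, now gives $N\ge c\,\varepsilon d\,e^{c/\varepsilon}$. As $d\ge\log r/(2\log(3/\varepsilon))$, inequality (7) follows for small $\varepsilon$.

To finish, take $\varepsilon=c_2/\log(2+n/\log r)$ with a sufficiently small absolute $c_2\le c_1$. Then $1/\varepsilon\le C\log n$, so $\log r\ge(\log n)^3$ ensures $d\ge\varepsilon^{-2}$ for $n\ge n_0$. If $\Delta(n,r)\le\varepsilon$, then (7) gives $n/\log r\ge2+n/\log r$, which is impossible. Hence $\Delta(n,r)>\varepsilon$. $\square$
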